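# Second-order critical points of non-elliptic multiscale problems in expected linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized multilevel algorithm is presented for minimizing piecewise linear finite-element energies on a uniformly refined mesh with $N$ elements, in dimension $d\le3$. The energy is assumed to be bounded below, and its densities to have bounded and Lipschitz continuous Hessians with known constants. No convexity, ellipticity or nondegeneracy is required. The algorithm returns a point at which the gradient is at most $\epsilon$ at every location and scale, and the Hessian is at least $-\epsilon$ on the whole fine-grid space, both in the $H^1$ geometry. If $F$ is the initial gap to the lower bound, the expected cost in exact arithmetic is $O(N(1+F)\epsilon^{-3d-17})$ operations and $O(N(1+F\epsilon^{-3}))$ evaluations of single elements. The constants do not depend on the number of levels. On the same class, the classical second-order trust-region method may need work of order $N^2$.

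**Keywords:** nonconvex optimization, multilevel methods, trust regions, negative curvature, worst-case complexity.

**AMS subject classifications.** 90C26, 90C60, 65K10, 65N55

## 1. Introduction

When a variational problem is discretized on a fine mesh, one hopes to solve it with an effort proportional to the number $N$ of elements. Multigrid methods achieve this for linear elliptic equations. Mesh-independent convergence or nearly linear work is also known for several classes of convex problems [20, 26]. Many energies, such as those modelling phase transitions in solids, are however not elliptic. Their Hessians may be indefinite at any location and on any scale, and a critical point need not describe a stable state.

The recursive trust-region method of Gratton, Sartenaer and Toint [17] was designed to cover such problems. Its authors prove convergence to first-order critical points with an $O(\epsilon^{-2})$ iteration bound, and they observe running times roughly proportional to $N$. They leave two questions open. First, their bound is mesh-independent only if the number of levels stays bounded. Second, they obtain second-order criticality only on the coarsest grid. On finer grids it would require steps exploiting the leftmost eigenvalue of the Hessian, which may be too expensive, and coordinate smoothing gives only a weaker property [16].

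Later work has revisited the convergence theory [19] and treated the trust-region subproblem by multilevel techniques [27]. The recursive approach has also been extended to high-order, nonsmooth and Riemannian settings [7, 4, 24], with iteration bounds of the same order as for the corresponding single-level methods.

For second-order criticality on the fine grid, the best bounds we know come from general-purpose theory [21, 8, 1, 12]. This theory allows a number of negative curvature steps proportional to $L^2\epsilon^{-3}$, where $L$ is the Lipschitz constant of the Hessian. For an energy that depends nonquadratically on the gradient, $L$ is in general of order $\sqrt N$ in the $H^1$ norm. The resulting work bounds are therefore at least quadratic in $N$, even with optimal linear algebra. The underlying difficulty is that a direction of negative curvature may extend over the whole domain and yet be so concentrated that a step along it gains only $O(1/N)$.

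We show that **second-order critical points can nevertheless be computed in expected time $O(N)$**, with polynomial dependence on the accuracy. The result concerns piecewise linear elements on uniformly refined meshes in dimension at most three. It assumes densities with bounded and Lipschitz Hessians, and an initial objective gap bounded independently of the mesh. The unknown may be vector-valued, and the densities may vary arbitrarily from one element to the next.

The algorithm has three ingredients, each with antecedents.

1. Curvature on the fine grid is certified by many matrices whose size does not depend on the mesh. We use multilevel coordinates [6, 18] and nested dissection [15], with operator-dependent local spaces as in numerical homogenization [23]. Interfaces are kept small by shifting the dissection, an idea from geometric approximation algorithms [3, 9].
2. Steps are stored implicitly and passed to smaller patches only when a local trust region is left. Implicit iterates on separator trees have been used in interior-point methods for linear programming [14, 13]. Element-wise trust regions appear in [10], and locally triggered relaxation in [25].
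3. Negative curvature steps receive random signs, as in [2]. Here the signs also make the delayed displacements accumulate diffusively, which is what makes delaying them profitable.

A decay estimate, proved by a variant of the hole-filling argument [28], and a geometric count of recomputations then remove all dependence on the number of levels.

Section 2 describes the algorithm. Section 3 discusses the cost of its iterations and gives a slow example for the classical method. The analysis is in Section 4, whose main results are Theorem 4.6 (criticality of the output) and Theorem 4.9 (complexity). Section 5 contains some comments.

## 2. A recursive multiscale algorithm

Let $\Omega\subset(0,1)^d$, $d\le3$, be a Lipschitz polyhedron. Let $\mathcal T_0,\dots,\mathcal T_r$, $r\ge1$, be nested conforming simplicial meshes obtained by uniform refinement. The simplices of $\mathcal T_i$ are shape regular, with diameters comparable to $2^{-i}$. Those of $\mathcal T_r$ are called *elements*, and their number $N$ is comparable to $2^{rd}$.

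Let $S_i$ be the space of continuous $\mathbb R^m$-valued functions that are piecewise affine on $\mathcal T_i$ and vanish on $\partial\Omega$. We write $\|\cdot\|$ for the $H^1(\Omega)$ norm, and $|\cdot|$ for Euclidean norms, spectral norms and volumes. For an element $T$ with barycentre $x_T$, put $D_Tv=(v(x_T),\nabla v|_T)$. Since $v(x_T)$ is the mean of $v$ on $T$,

$$|T|\,|D_Tv|^2\le\|v\|^2_{H^1(T)}.\tag{2.1}$$

We consider the problem

$$\min_{u\in S_r}\ f(u)=\sum_T|T|\,W_T(D_Tu).\tag{2.2}$$

Loads and inhomogeneous Dirichlet data can be absorbed in the densities $W_T$. We assume that these are twice differentiable and that, for some $\kappa\ge1$ and all $T,\xi,\xi',u$,

$$|\nabla^2W_T(\xi)|\le\kappa,\qquad|\nabla^2W_T(\xi)-\nabla^2W_T(\xi')|\le\kappa|\xi-\xi'|,\qquad f(u)\ge f_{\rm low}.\tag{2.3}$$

An *element evaluation* returns the gradient and Hessian of one $W_T$ at one point. Throughout, $C$ and $c$ denote positive constants depending only on $d,m,\kappa,\Omega$ and the regularity constants of the meshes. The same holds for the constants in $O(\cdot)$.

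We say that $u\in S_r$ is *$\epsilon$-critical* if

$$|f'(u)v|\le\epsilon\rho^{d/2}\|v\|\quad\text{for all }\rho>0\text{ and all }v\in S_r\text{ supported in a ball of radius }\rho,\tag{2.4}$$

$$f''(u)[v,v]\ge-\epsilon\|v\|^2\quad\text{for all }v\in S_r.\tag{2.5}$$

For $\rho=1$, condition (2.4) is the usual bound on the dual norm of the gradient. Smaller values of $\rho$ prevent a large residual from hiding in a small region.

**Multilevel coordinates.** Let $\{\varphi_\alpha\}$ be the collection of the nodal basis functions of all the spaces $S_0,\dots,S_r$, those of level $i$ being multiplied by $2^{i(d-2)/2}$. Write $Bz=\sum_\alpha z_\alpha\varphi_\alpha$. If $z$ involves level $i$ only, then $|z|^2$ is comparable to $4^i\|Bz\|_{L^2}^2$. We use the classical estimates [5, 22]

$$\Big\|\sum_{i=0}^rs_i\Big\|^2\le C\sum_{i=0}^r4^i\|s_i\|_{L^2}^2,\qquad\sum_{i=0}^r4^i\min_{s\in S_i}\|v-s\|^2_{L^2}\le C\|v\|^2,\tag{2.6}$$

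valid for all $s_i\in S_i$ and $v\in S_r$, with $C$ independent of $r$. The first gives a constant $\kappa_B\ge1$ such that

$$\|Bz\|\le\kappa_B|z|.\tag{2.7}$$

**Patches.** Fix a small $\lambda>0$, which will be proportional to $\epsilon$, and set

$$k=\lceil\log_2(1/\lambda)\rceil,\qquad M=2^k+1.$$

For each $t\in\{0,\dots,M-1\}$ we build a tree whose nodes, called *patches*, are sets of elements. The root has depth $0$ and contains all elements. For $1\le j\le r$, partition $\mathbb R^d$ into the cubes

$$(t/M)(1,\dots,1)+2^{-j}\big(\nu+[0,1)^d\big),\qquad\nu\in\mathbb Z^d.$$

The elements whose barycentres lie in one such cube, if there are any, form a patch of depth $j$.

A patch of depth $j<r$ is partitioned by at most $3^d$ children. The *height* of a patch $P$ of depth $j$ is $\ell(P)=r-j$, and the leaves are the patches of height zero. Patches of different depths or in different trees are regarded as distinct. Ancestors and descendants are always strict.

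We say that $\varphi_\alpha$ is *supported in* $P$ if it vanishes on all elements outside $P$. The root *owns* all indices of level at most $k$. A patch of depth $j\ge1$ owns the indices of level $j+k$ that are supported in it. Thus leaves own nothing, and in each tree some indices may have no owner.

Let $O_P$ be the space of coefficient vectors on the indices owned by $P$. Let $I(P)$ be the set of indices owned by $P$ or its descendants, and $X_P$ the corresponding space. Then

$$X_P=O_P\oplus\bigoplus_{Q\text{ child of }P}X_Q.$$

For $P$ of depth $j$, put $i=\min[j+k,r]$, and let $\widehat P$ be the union of the simplices of $\mathcal T_i$ that contain an element of $P$. Let $V_P$ be the space of restrictions of $S_i$ to $\widehat P$, with the norm $\|\cdot\|_P$ of $H^1(\widehat P)$. We have

$$|\widehat P|\le C2^{-jd},\qquad\dim O_P+\dim V_P\le C2^{kd}.\tag{2.8}$$

The sets $\widehat P$ of a given depth in a given tree have bounded overlap. If $Q$ is a child of $P$, then $\widehat Q\subset\widehat P$ and restriction maps $V_P$ into $V_Q$. We leave such restrictions implicit.

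**Local models.** Each element has a *centre* $\xi_T$, the point at which it was last evaluated. Define

$$g_P(v)=\sum_{T\in P}|T|\,\langle\nabla W_T(\xi_T),D_Tv\rangle,\qquad a_P(v,v')=\sum_{T\in P}|T|\,\langle D_Tv,\nabla^2W_T(\xi_T)D_Tv'\rangle.$$

We write $a_P[v]=a_P(v,v)$, and omit the subscript when the sum is over all elements.

Let $J(P)$ consist of $I(P)$ and of all indices of level less than $j+k$ that are supported in $P$. The *local gradient* $\gamma_P$ is the vector with entries $g(\varphi_\alpha)$ for $\alpha\in J(P)$, and zero elsewhere.

We next define, from the leaves upwards, the notion of a *stable* patch and its linear *response* operator $R_P:V_P\to X_P$. Leaves are stable, with $R_P=0$. Suppose that all children of $P$ are stable. For $(o,y)\in O_P\times V_P$, set

$$z_P(o,y)=o+\sum_{Q\text{ child of }P}R_Q(y+Bo),\tag{2.9}$$

$$q_P(o,y)=a[Bz_P(o,y)]+\lambda\big(|z_P(o,y)|^2+\|y\|_P^2\big).\tag{2.10}$$

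We call $P$ stable if the quadratic form $q_P$ is positive definite. In that case we put

$$R_Py=\arg\min_{z\in X_P}\ a_P[y+Bz]+2\lambda|z|^2.\tag{2.11}$$

To see that this makes sense, fix the component $o\in O_P$ of $z$. Problem (2.11) then splits into the corresponding problems for the children, so its unique solution is $z_P(o,y)$, by induction. For $y=0$ the minimum is at least $q_P(o,0)$, which is positive if $o\ne0$. Hence, for stable $P$,

$$a[Bz]+2\lambda|z|^2>0\quad\text{for all }z\in X_P\setminus\{0\}.\tag{2.12}$$

Moreover, there is a linear map $K_P:V_P\to O_P$ such that

$$R_Py=z_P(K_Py,y).\tag{2.13}$$

Stability, $R_P$ and $\gamma_P$ depend only on the centres of the elements of $P$.

**Delayed steps.** During the computation, every patch is either *open* or *certified*. It holds a *buffer* $\pi_P=(b_P,y_P)\in V_P\times V_P$, with $\|\pi_P\|^2=\|b_P\|_P^2+\|y_P\|_P^2$. The algorithm also stores a coefficient vector $w$ and, for each element, an estimate $\zeta_T$ of $D_Tu$. The iterate is

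$$u=u_0+Bw+\sum_{P\text{ certified}}BR_Py_P,\tag{2.14}$$

where the sum runs over all trees. It is formed explicitly only on termination. The component $b_P$ records changes of $Bw$ that have not yet reached the estimates $\zeta_T$.

The operation $\mathrm{Send}(P,o,b,y)$ adds $o$ to $w$ and adds $(b+Bo,\,y+Bo)$ to the buffer of each child of $P$. If $P$ is a leaf, it instead adds $D_Tb$ to $\zeta_T$ for every $T\in P$. To *push* a certified patch $P$ is to perform $\mathrm{Send}(P,K_Py_P,b_P,y_P)$ and then set $\pi_P=0$.

The trust-region radii are defined by

$$\delta=\kappa_\delta\lambda,\qquad\Gamma=\frac{\kappa_\Gamma k}{\lambda},\qquad\Delta=\frac{\delta\,\min_T|T|^{1/2}}{24M\Gamma^5}.\tag{2.15}$$

The constants $\kappa_\Gamma\ge2$ and $\kappa_\delta\in(0,1]$ are fixed in Lemmas 4.4 and 4.7. We always assume that $\lambda$ is below a sufficiently small constant.

> **Algorithm 2.1.**
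>
> **Step 0: Initialization.** Set $w$ and all buffers to zero. Set $\xi_T=\zeta_T=D_Tu_0$ and evaluate every element. Declare all patches open.
>
> **Step 1: Patch trust regions.** If some patch has $\|\pi_P\|>(\ell(P)+1)\Delta$, push it and go to Step 1.
>
> **Step 2: Element trust regions.** If some element has $|\zeta_T-\xi_T|>\delta$, *refresh* it as follows. In each tree, push the certified patches containing $T$ from the top down, and declare them open. Then set $\xi_T=\zeta_T$, evaluate $T$ at this centre and go to Step 1.
>
> **Step 3: Termination or choice of a patch.** If no patch is open, push all patches from the top down and return $u_0+Bw$. Otherwise choose an open patch $P$ whose height is minimal over all trees, and let $j$ be its depth.
>
> **Step 4: Gradient step.** If $|\gamma_P|>\lambda2^{-jd/2}$, set $z=-\gamma_P/(\kappa\kappa_B^2)$, add $z$ to $w$, add $D_TBz$ to $\zeta_T$ for all $T\in P$, and go to Step 1.
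>
> **Step 5: Curvature step.** If $q_P$ is not positive definite, find $(o,y)$ such that
> $$q_P(o,y)\le0,\qquad|z_P(o,y)|^2+\|y\|_P^2=\Delta^2.$$
> Draw an independent uniform sign $\sigma$, perform $\mathrm{Send}(P,\sigma o,0,\sigma y)$ and go to Step 1.
>
> **Step 6: Certification.** Declare $P$ certified and go to Step 1.

An *iteration* is one passage from Step 1 back to Step 1.

The algorithm does not belong to the class of [17]. Its coarse models include the response of all finer levels, its radii are fixed in advance, and it uses no values of $f$. The objective may increase at a curvature step, but it decreases in expectation.

## 3. Implementation and a motivating example

### 3.1. The cost of an iteration

We count exact arithmetic operations, square roots, comparisons, indexing operations and coin tosses at unit cost. Put $p=2^{kd}$.

There are $O(MN)$ patches, and a leaf has $O(1)$ elements. The trees are built by bucketing the barycentres and proceeding upwards. The sets $\widehat P$, their Gram matrices and the restriction maps are obtained in the same pass. So are the bounding boxes of the barycentres in each support, which determine ownership. This takes $O(MNp^3)$ operations.

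The space $X_P$ may be large, so $R_P$ is never formed. A certified patch stores only

- the map $K_P$;
- the quadratic forms $(b,y)\mapsto a_P[b+BR_Py]$ and $y\mapsto|R_Py|^2$, for $b,y\in V_P$;
- the linear form $g_P$ on $V_P$, and the number $\sum_{\alpha\in I(P)}g(\varphi_\alpha)^2$.

For a leaf these are computed directly. Otherwise, on the elements of a child $Q$,

$$b+Bz_P(o,y)=(b+Bo)+BR_Q(y+Bo),$$

and $|z_P(o,y)|^2=|o|^2+\sum_Q|R_Q(y+Bo)|^2$. The data of the children therefore give $q_P$, the reduced form of (2.11) in the variable $o$, and all the data of $P$, in $O(p^3)$ operations. An attempted Cholesky factorization of $q_P$ either succeeds or produces the direction needed in Step 5.

Only $O(p)$ indices of $J(P)$ are not owned by descendants of $P$, and their entries in $\gamma_P$ are values of $g_P$ on $V_P$. Thus Steps 4 to 6 cost $O(p^3)$, except that a gradient step also needs a top-down pass costing $O(p^2)$ per descendant.

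A push costs $O(p^2)$. We verify in Lemma 4.5 that the ancestors of an open patch are open. The patches to be pushed in Step 2 are therefore found by ascending from a leaf until an open patch is met or the root has been reached. A refresh thus costs one element evaluation, $O(M)$ operations, and $O(p^2)$ operations per patch opened.

Violations of the tests in Steps 1 and 2 are kept in lists, and so are the open patches of each height. The heights at which open patches exist form an interval ending at $r$, so the minimal height is maintained at constant cost per change.

### 3.2. A slow example for the classical method

Let $d=m=1$ and $\Omega=(0,1)$, with $N=2^r$ equal elements grouped in consecutive pairs. On the $n$th pair take the density $\omega_n\cos u'$, where the $\omega_n\in[1,2]$ are distinct. Start from $u_0=0$. Then (2.3) holds with $\kappa=2$ and $f(u_0)-f_{\rm low}\le4$.

Consider the trust-region method with exact Hessians, exact subproblem solutions, the norm $\|v'\|_{L^2}$ and arbitrary radii. Use the slopes as variables and drop the common factor $1/N$. Call a vector *odd* if its two entries on each pair are opposite. At an odd iterate the gradient $g$ is odd, and the Hessian $H$ is diagonal with equal entries on each pair.

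A solution $s$ of the subproblem restricted to odd steps satisfies

$$(H+\mu I)s=-g,\qquad H+\mu I\succeq0,\qquad\mu\ge0,$$

with $\mu=0$ unless $s$ is on the boundary. These conditions characterize global solutions [11, Section 7.2], so $s$ also solves the unrestricted subproblem. Consider a run that always takes such a step.

On a pair that has not yet moved, the equation reads $(\mu-\omega_n)s_T=0$. Hence at most one new pair moves per iteration. While an unmoved pair remains, its hat function $v$ satisfies $f''(u)[v,v]\le-\frac12\|v\|^2$. For $\epsilon<\frac12$, the run therefore needs at least $N/2$ successful iterations to reach (2.5), each of which evaluates all $N$ elements.

This shows that the quadratic bound is attained by the classical method. It is not a lower bound for other methods.

## 4. Global convergence and complexity

We begin with two facts about the multilevel coordinates.

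**LEMMA 4.1.** *Let $j\ge1$. A set of diameter at most $s$ lies in a single cube of depth $j$ for all but at most $d(2^jsM+1)$ values of $t$. In particular, each index $\alpha$ has an owner in all but at most $C$ trees.*

*Proof.* Along each axis, the cuts of tree $t$ are at the points $2^{-j}(2^jt/M+\mathbb Z)$. Since $M$ is odd, these $M$ sets partition the lattice $2^{-j}M^{-1}\mathbb Z$. An interval of length $s$ contains at most $2^jsM+1$ points of this lattice, which proves the first statement. Indices of level at most $k$ are owned by every root. For an index of level $j+k$, take $s=C2^{-j-k}$ and use $M\le2^{k+1}$. □

**LEMMA 4.2.** *Let $v\in S_r\setminus\{0\}$ be supported in a ball of radius $\rho$. Then $v=Bz$ for some $z$ with $|z|\le C\|v\|$, such that every $\varphi_\alpha$ with $z_\alpha\ne0$ is supported in the concentric ball of radius $C\rho$.*

*Proof.* Define $\Pi_nv\in S_n$ as follows: its value at an interior node is that of the affine $L^2$ projection of $v$ on one fixed adjacent simplex of $\mathcal T_n$. Then $\Pi_n$ is a projection onto $S_n$, uniformly bounded in $L^2$, which enlarges supports by at most $C2^{-n}$.

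The ball contains an element, so $\rho\ge c2^{-r}$. Let $i\le r$ be the largest level with $\rho\le2^{-i}$, or $i=0$ if there is none. Then $2^{-i}\le C\rho$. Write

$$v=\Pi_iv+\sum_{n=i+1}^r(\Pi_n-\Pi_{n-1})v,$$

and expand each term in the basis of its level. The support property is immediate.

We have $2^i\|\Pi_iv\|_{L^2}\le C\|v\|$, by Friedrichs' inequality on the ball if $i>0$ and trivially if $i=0$. Also, $\Pi_n-\Pi_{n-1}$ vanishes on $S_{n-1}$, so that $\|(\Pi_n-\Pi_{n-1})v\|_{L^2}\le C\min_{s\in S_{n-1}}\|v-s\|_{L^2}$. The bound on $|z|$ now follows from (2.6). □

We next describe how a delayed step spreads over a subtree.

**LEMMA 4.3.** *Let $P$ have depth $j$ and stable children, and let $z=z_P(o,y)$. Denote by $z^{<n}$ the part of $z$ owned by patches of depth less than $n$. For a descendant $Q$ of depth $n$, set*

$$\beta_Q=(Bz^{<n})|_{\widehat Q},\qquad\eta_Q=(y+Bz^{<n})|_{\widehat Q}.$$

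*Then the component of $z$ in $X_Q$ is $R_Q\eta_Q$. Starting from zero buffers, $Q$ would receive $(\beta_Q,\eta_Q)$ if $\mathrm{Send}(P,o,0,y)$ were followed by pushes from the top down. For each $n>j$,*

$$\sum_{Q\text{ of depth }n}\big(\|\beta_Q\|_Q^2+\|\eta_Q\|_Q^2\big)\le C\big(|z|^2+\|y\|_P^2\big),\tag{4.1}$$

*where the sum is over the descendants of $P$.*

*Proof.* A basis function owned by another patch of the same depth and tree as $Q$ vanishes on $\widehat Q$. Indeed, it is affine on each simplex of $\widehat Q$ and vanishes on an element of that simplex.

The first two claims hold for the children of $P$ by (2.9). If they hold for $Q$, then (2.13) shows that the part of $z$ owned by $Q$ is $o_Q=K_Q\eta_Q$. By the observation above, $Bz^{<n+1}=Bz^{<n}+Bo_Q$ on $\widehat Q$. The claims for the children of $Q$ then follow from (2.9), (2.13) and the definition of a push.

Finally, (4.1) follows from (2.7) and the bounded overlap of the sets $\widehat Q\subset\widehat P$. □

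The next lemma shows that the response of a stable patch cannot concentrate on one element. It takes the place of the regularity theory that is unavailable without ellipticity.

**LEMMA 4.4.** *Let $\kappa_\Gamma$ be a sufficiently large constant, and put $\theta=(1-\Gamma^{-2})^{1/2}$. If $P$ is stable, $y\in V_P$ and $T\in P$, then*

$$|T|^{1/2}\max\big[\,|D_Ty|,\ |D_T(y+BR_Py)|\,\big]\le\Gamma\theta^{\ell(P)}\|y\|_P.\tag{4.2}$$

*Proof.* Let $z=R_Py$. The optimality condition of (2.11) gives

$$a[Bz]+2\lambda|z|^2=-a_P(y,Bz)\le\kappa\kappa_B\|y\|_P|z|.$$

By (2.13) and the positivity of $q_P$, the left-hand side is at least $\lambda|z|^2-\lambda\|y\|_P^2$. Therefore

$$|R_Py|\le(1+\kappa\kappa_B/\lambda)\|y\|_P.\tag{4.3}$$

The same bound holds for all descendants of $P$, since they are stable.

Let $P=P_j,P_{j+1},\dots,P_r$ be the chain of patches below $P$ that contain $T$. Put

$$y_j=y,\qquad o_n=K_{P_n}y_n,\qquad y_{n+1}=(y_n+Bo_n)|_{\widehat P_{n+1}},\qquad e_n=\|y_n\|_{P_n}.$$

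The vectors $o_i$, $i\ge n$, are disjoint parts of $R_{P_n}y_n$. Hence (4.3) gives

$$\sum_{i\ge n}|o_i|^2\le C\lambda^{-2}e_n^2.\tag{4.4}$$

Every $v\in V_{P_n}$ is affine on simplices of volume at least $c2^{-(n+k)d}$, so $|v|^2+|\nabla v|^2\le C2^{(n+k)d}\|v\|_{P_n}^2$ pointwise. With (2.8), this yields

$$\|v\|_{P_{n+s}}\le\chi_s\|v\|_{P_n},\qquad\chi_s=\min\big[1,\,C2^{(k-s)d/2}\big],\qquad\sum_{s\ge0}\chi_s\le Ck.$$

Consequently, for $n'\ge n$,

$$e_{n'}\le\chi_{n'-n}e_n+\kappa_B\sum_{n\le i<n'}\chi_{n'-i}|o_i|.$$

Young's convolution inequality and (4.4) now give, for $\kappa_\Gamma$ large enough,

$$\Sigma_n:=\sum_{n'=n}^re_{n'}^2\le\Gamma^2e_n^2\qquad(j\le n\le r).$$

Thus $\Sigma_{n+1}=\Sigma_n-e_n^2\le\theta^2\Sigma_n$, and so $e_r\le\Gamma\theta^{r-j}e_j$.

Leaves own no index, so $y+BR_Py=y_r$ on $T$. The second bound in (4.2) therefore follows from (2.1). The first follows from the same argument with every $o_n$ replaced by zero. □

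We can now verify that the models remain accurate, although the iterate is not known explicitly.

**LEMMA 4.5.** *The following properties hold throughout the run.*

1. *Open patches have zero buffers and open ancestors. Certified patches are stable, and their data do not change while they remain certified.*
2. *The iterate (2.14) changes only in Step 4, by $Bz$, and in Step 5, by $\sigma Bz_P(o,y)$. Moreover,*
$$D_Tu=\zeta_T+\sum_{P\ni T,\ P\text{ certified}}D_T(b_P+BR_Py_P).\tag{4.5}$$
3. *Whenever a patch is pushed, all its ancestors have zero buffers.*
4. *On entering Step 2, $|D_Tu-\zeta_T|\le\delta/2$ for all $T$. On entering Step 3, $|D_Tu-\xi_T|\le2\delta$ for all $T$.*

*Proof.* [1.] The patch chosen in Step 3 has only certified descendants, because its height is minimal. In particular, $q_P$ is defined. A centre changes only after all patches containing its element have been emptied and opened. Buffers receive input only from a certified parent or from the patch chosen in Step 3, so open patches receive none. The claims follow by induction.

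[2.] By (2.9) and (2.13), a push leaves (2.14) unchanged, and Step 5 adds $\sigma Bz_P(o,y)$ to it. Patches change status only when their buffers are zero. Every operation also preserves the identity

$$D_T(u_0+Bw)=\zeta_T+\sum_{P\ni T}D_Tb_P.$$

This gives (4.5), since $BR_Py_P$ vanishes on the elements outside $P$.

[3.] Call a patch *drained* if it and all its ancestors have zero buffers. Open patches are drained. Pushing a root, or a patch whose parent is drained, makes it drained. This covers the top-down pushes of Steps 2 and 3.

A patch can cease to be drained only in Step 5. That step is taken when no buffer exceeds its radius, and the sending patch stays drained. By induction, a buffer can therefore come to exceed its radius only through input from a parent which is drained after the operation. That parent remains drained until Step 1 has dealt with the excess.

[4.] On entering Step 2, all buffers are within their radii. The element $T$ lies in $M$ patches of each height. Using (4.5), Lemma 4.4 and $1-\theta\ge1/(2\Gamma^2)$, we obtain

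$$|T|^{1/2}|D_Tu-\zeta_T|\le3M\Gamma\Delta\sum_{\ell\ge0}(\ell+1)\theta^\ell\le12M\Gamma^5\Delta\le\tfrac12\delta|T|^{1/2}.$$

On entering Step 3 we also have $|\zeta_T-\xi_T|\le\delta$. □

Suppose that $v\in S_r$ vanishes outside a set of elements of total volume $A$. Item 4, (2.1) and (2.3) imply that, on entering Step 3,

$$|f'(u)v-g(v)|\le2\kappa\delta A^{1/2}\|v\|,\qquad\big|f''(u)[v,v]-a[v]\big|\le2\kappa\delta\|v\|^2.\tag{4.6}$$

Our first main result is that the small local tests certify criticality on the whole fine grid.

**THEOREM 4.6.** *Assume (2.3). If Algorithm 2.1 terminates, its output is $C\lambda$-critical.*

*Proof.* At termination all patches are certified, and the output is the iterate $u$.

We first prove (2.5). Let $G$ be the symmetric matrix with $\langle z,Gz\rangle=a[Bz]$, so that $|G|\le\kappa\kappa_B^2$. Let $-\mu$ be its smallest eigenvalue and $e$ a corresponding unit eigenvector. Suppose that $\mu>2\lambda$.

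Let $e_t$ be the part of $e$ on the indices that have no owner in tree $t$. Lemma 4.1 gives $\sum_t|e_t|^2\le C$, so $|e_t|^2\le C/M\le\frac12$ for some $t$. Apply (2.12) at the root of that tree. Since $(G+\mu I)e=0$,

$$\tfrac12(\mu-2\lambda)\le\langle e-e_t,(G+\mu I)(e-e_t)\rangle=\langle e_t,(G+\mu I)e_t\rangle\le C/M\le C\lambda.$$

Hence $G\succeq-C\lambda I$ in all cases. Lemma 4.2 with $\rho=1$ and (4.6) then give $f''(u)[v,v]\ge-C\lambda\|v\|^2$ for every $v\in S_r$.

To prove (2.4), let $v\ne0$ be supported in a ball of radius $\rho$, and write $v=Bz$ as in Lemma 4.2. Let $j\in\{1,\dots,r\}$ be the largest depth with $2^j\rho\le c'$, where $c'$ is a small constant, and put $j=0$ if there is none. Then $2^{-j}\le C\rho$.

By Lemma 4.1, in at least $3M/4$ of the trees, all elements inside the enlarged ball belong to one patch $P_t$ of depth $j$. Each index lacks an owner in at most $M/4$ trees. Every $\alpha$ with $z_\alpha\ne0$ therefore belongs to $J(P_t)$ for at least $M/2$ values of $t$.

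All these patches passed the test of Step 4, and their centres have not changed since. Thus

$$\sum_{\alpha:\,z_\alpha\ne0}g(\varphi_\alpha)^2\le\frac2M\sum_t|\gamma_{P_t}|^2\le2\lambda^22^{-jd}.$$

It follows that $|g(v)|\le C\lambda\rho^{d/2}\|v\|$, and (4.6) completes the proof. □

It remains to bound the work. We record the run as a sequence of *events*, each of which has a height and a location.

- A push in Step 1, or a curvature step, is one event at the patch concerned.
- A gradient step at $P$ consists of one event at $P$ and one at each of its descendants, in top-down order.
- A refresh of $T$ is one event of height zero, located at $x_T$.

An event at a patch has the height of that patch and is located at the barycentre of any one of its elements. Certifications, and the pushes made within Steps 2 and 3, are not events.

Let $\tilde\pi_P$ be the buffer that $P$ would hold if all its certified ancestors were pushed from the top down. We call it the *virtual buffer*. It vanishes for open patches. For a small constant $c_1>0$, define

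$$\Psi=f(u)-f_{\rm low}+c_1\lambda\left[\sum_P\frac{\|\tilde\pi_P\|^2}{(\ell(P)+1)^2}+\sum_T|T|\,|D_Tu-\xi_T|^2\right].\tag{4.7}$$

This quantity is nonnegative, and initially equals $f(u_0)-f_{\rm low}$.

**LEMMA 4.7.** *Let $\kappa_\delta$ and $c_1$ be sufficiently small constants. Conditionally on the past, each iteration decreases $\Psi$ in expectation by at least $c\lambda\Delta^2$ times its number of events. A refresh decreases $\Psi$ by at least $c\lambda^3/N$.*

*Proof.* Note that $\Delta^2\le C\lambda^2/N$. A certification leaves $\Psi$ unchanged. We consider the other four types of iteration in turn.

*Pushes.* By Lemma 4.5(3), $\tilde\pi_P=\pi_P$ whenever $P$ is pushed. The push sets $\tilde\pi_P$ to zero, and it changes neither $u$ nor any other virtual buffer. No push therefore increases $\Psi$, and a push in Step 1 decreases it by at least $c_1\lambda\Delta^2$.

*Refreshes.* Before the refresh, $|D_Tu-\xi_T|\ge\delta/2$ by Lemma 4.5(4). Afterwards, $\xi_T=\zeta_T=D_Tu$ by (4.5). Opening the emptied patches changes no virtual buffer. The decrease is thus at least $c_1\lambda|T|\delta^2/4\ge c\lambda^3/N$.

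*Gradient steps.* Put $L=\kappa\kappa_B^2$ and $v=-B\gamma_P/L$, so that $g(v)=-|\gamma_P|^2/L$. The total volume $A$ of the elements of $P$ satisfies

$$\delta A^{1/2}\le C\kappa_\delta\lambda2^{-jd/2}\le C\kappa_\delta|\gamma_P|.$$

Taylor's theorem, (2.7) and (4.6) give, for small $\kappa_\delta$,

$$f(u+v)-f(u)\le-\frac{|\gamma_P|^2}{L}+C\kappa_\delta|\gamma_P|^2+\frac{|\gamma_P|^2}{2L}\le-\frac{|\gamma_P|^2}{4L}.$$

The first sum in (4.7) is unchanged. The second increases by at most $4\delta A^{1/2}\|v\|+\|v\|^2\le C|\gamma_P|^2$. For small $c_1$, the decrease of $\Psi$ is therefore at least $c\lambda^22^{-jd}$. The step has at most $C2^{(r-j)d}$ events, so the decrease per event is at least $c\lambda^2/N$, which suffices.

*Curvature steps.* Put $v=Bz_P(o,y)$. Then $a[v]\le-\lambda\Delta^2$ and $\|v\|\le\kappa_B\Delta$. By (2.1) and (2.15), we also have $|D_Tv|\le\delta$ for every $T$. All points of the segment between $D_T(u-v)$ and $D_T(u+v)$ are thus within $3\delta$ of $\xi_T$. The first-order terms cancel on averaging over the sign, and so

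$$\tfrac12\big[f(u+v)+f(u-v)\big]-f(u)\le\tfrac12a[v]+\tfrac32\kappa\delta\|v\|^2\le-\tfrac14\lambda\Delta^2$$

for small $\kappa_\delta$.

By linearity and Lemma 4.3, the virtual buffer of a descendant $Q$ of $P$ changes by $\sigma(\beta_Q,\eta_Q)$. The other virtual buffers do not change. Cross terms again vanish on averaging. By (4.1), the expected increase of the bracket in (4.7) is at most

$$C\Delta^2\sum_{\ell\ge0}(\ell+1)^{-2}+\|v\|^2\le C\Delta^2.$$

For small $c_1$, the expected decrease of $\Psi$ is at least $\lambda\Delta^2/8$. □

One refresh may open a patch at every height, and each of these must later be certified again. A direct count would lose a factor $r$. The next lemma avoids this loss by using the order in which Step 3 treats the patches.

**LEMMA 4.8.** *In any initial segment of the run that contains $E$ events, at most $CME$ openings of patches occur in Step 2.*

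*Proof.* Let $E_\ell$ be the number of events of height $\ell$ in the segment. Leaves are opened at most $ME_0$ times.

Fix $\ell\ge1$. Divide the run into *rounds*, starting a new round whenever Step 3 chooses a patch of height at least $\ell$. Before the first round, no patch of height $\ell$ has been certified, so none is opened in Step 2. Within a round, such a patch can be certified only at the first iteration, so it is opened at most once.

At the start of a round, the tests of Steps 1 and 2 detect no violation, and all patches of height less than $\ell$ are certified. We claim that every event of height $\ell'<\ell$ in the round has an earlier event in the same round, of height at most $\ell'+1$ and at distance at most $\sqrt d\,2^{\ell'+1-r}$. There are four cases.

- If $P$ is pushed in Step 1, its buffer has received input during the round. This input came from an event at the parent of $P$, or from the refresh of an element of that parent.
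- If $T$ is refreshed, then $\zeta_T$ has changed during the round. The change came from an event at a leaf containing $T$, or from the refresh of an element of such a leaf.
- If a gradient or curvature step is taken at a patch of height less than $\ell$, that patch was opened during the round by the refresh of one of its elements.
- Each remaining event of a gradient step is preceded by the event at the parent patch.

Link each event of height less than $\ell$ to one such predecessor. This produces a forest on the events of the round. Every component containing a refresh is rooted at an event of height exactly $\ell$.

Draw the links as segments between the locations of the events. A component of total length $\Lambda$ can be traversed by a walk of length at most $2\Lambda$. In each of the $M$ trees, it therefore meets at most $C(1+2^{r-\ell}\Lambda)$ of the cubes defining the patches of height $\ell$. For $\ell=r$ the bound is trivial.

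A patch is opened only when one of its elements is refreshed. Summing over components and rounds, we see that the number of openings at height $\ell$ is at most

$$CM\Big(E_\ell+\sum_{\ell'<\ell}2^{\ell'-\ell}E_{\ell'}\Big).$$

Summation over $\ell$ completes the proof. □

We may now state the complexity result.

**THEOREM 4.9.** *Consider problem (2.2) on the mesh hierarchy of Section 2, with $d\le3$, and assume (2.3). Let $u_0\in S_r$, $F=f(u_0)-f_{\rm low}$ and $\epsilon\in(0,1)$. Run Algorithm 2.1 with $\lambda=c\epsilon$, for a sufficiently small constant $c$. Then:*

1. *The algorithm terminates with probability one. Its output $u$ always satisfies (2.4) and (2.5), and $\mathbb E f(u)\le f(u_0)$.*
2. *The expected number of element evaluations is at most*
$$CN\,(1+F\epsilon^{-3}).$$
3. *The expected number of other operations, in exact arithmetic, is at most*
$$CN\,(1+F)\,\epsilon^{-3d-17}.$$

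*The constants are independent of $N$, of the number of levels and of $\epsilon$.*

*Proof.* Sum the inequalities of Lemma 4.7 over the first $n$ iterations, use $\Psi\ge0$, and let $n\to\infty$. The expected number of refreshes is at most $CFN\lambda^{-3}$. Adding the $N$ initial evaluations gives item 2.

In the same way, the total number $E$ of events satisfies

$$\mathbb E\,E\le\frac{CF}{\lambda\Delta^2}\le CFN\,\frac{M^2\Gamma^{10}}{\lambda^3}\le CFN\,k^{10}\lambda^{-15}\le CFN\lambda^{-16}.$$

By Lemma 4.8, there are at most $CME$ openings in Step 2, and hence at most $CM(N+E)$ certifications. Every iteration is a certification or contains an event, so the algorithm terminates almost surely.

Section 3.1 bounds the total number of operations by $CMp^3(N+E)$, and $Mp^3\le C\lambda^{-3d-1}$. This proves item 3.

The output is $\epsilon$-critical by Theorem 4.6. Finally, Fatou's lemma shows that the expected final value of $\Psi$ is at most $F$, whence $\mathbb Ef(u)\le f(u_0)$. □

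Several comments are in order.

1. The gap $F$ is bounded independently of the mesh if, for instance, the densities are uniformly bounded below and the starting energies are bounded. The work for fixed $\epsilon$ is then $O(N)$, which is the order needed to write down the output.
2. The evaluation count is equivalent to $O(1+F\epsilon^{-3})$ evaluations of the full gradient and Hessian. This is the order in $\epsilon$ known to be sharp for classical second-order trust-region and cubic regularization methods [8]. It is obtained here without the factor $L^2$, which may be of order $N$. No optimality is claimed for the exponent $3d+17$.
3. The output is an approximate local minimizer on all scales at once. If $v\in S_r$ is supported in a ball of radius $\rho$ and $\|v\|_{W^{1,\infty}}\le\sqrt\epsilon$, then Taylor's theorem, (2.4) and (2.5) give
$$f(u+v)\ge f(u)-C\epsilon^{3/2}\rho^d.$$
First-order criticality alone would allow a decrease of order $\epsilon\rho^d$.
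4. The curvature certificate is deterministic and can be used on its own. Given any $u$, set $\xi_T=D_Tu$ and test the forms $q_P$ from the leaves upwards. In $O(N\lambda^{-3d-1})$ operations, this either proves that $f''(u)[v,v]\ge-C\lambda\|v\|^2$ for all $v$, or produces $v\ne0$ with $f''(u)[v,v]\le-\lambda\kappa_B^{-2}\|v\|^2$.

## 5. Comments and perspectives

For the energies (2.2) satisfying (2.3), we have shown that second-order criticality on the finest grid is compatible with expected work proportional to the size of the problem. Neither ellipticity nor any accuracy of the coarse discretizations is needed. The only regularity used, the decay in Lemma 4.4, is enforced by the algorithm itself: a patch that fails the stability test supplies a direction of negative curvature.

The result is theoretical. The algorithm has not been implemented, its radii are conservative, and it requires bounds on $\kappa$ and on the mesh constants. A practical version would have to choose the radii and the sizes of the local spaces adaptively, and would need an analysis of rounding errors.

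Our assumptions exclude densities with unbounded Hessians, constraints and locally refined meshes. They also exclude energies involving second derivatives, such as the nonconvex test problem of [17]. The proofs rely mainly on locality and on the stability estimates (2.6), which suggests that other multilevel bases may be treated similarly.

Finally, randomness enters only through the sign in Step 5, where it controls both the objective and the delayed displacements. Whether a deterministic algorithm can achieve linear work with polynomial dependence on $1/\epsilon$ remains open.
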